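# Unequal Memories and Convention: An Exponential Lower Bound for Random Recall

Claude

*Autonomous unpublished manuscript*

> An experiment, that is recent and fresh in the memory, affects us more than one that is in some measure obliterated; and has a superior influence on the judgment, as well as on the passions.
>
> David Hume, *A Treatise of Human Nature*, I.iii.13.

## Introduction

Hume counts the pull of recent experience among the unphilosophical sources of belief. Vanderschraaf (1994) shows that it can also be a source of conventions. His *random recall* (RRC) deliberators best reply to the latest rounds of play, and the number of rounds recalled varies at random across players and over time. In a 2×2 game with two conventions, recall that ranges between a suitable $\beta$ and $2\beta$ leads almost surely to a convention (his Proposition 3.3). Young (1993) covers all weakly acyclic games, but his players may sample disjoint parts of the past. Vanderschraaf points out that RRC memories always overlap, which makes general results harder to obtain.

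I show that the overlap limits which results are true. Call the longest possible recall divided by the shortest the *recall ratio*. How large must this ratio be in games bigger than 2×2?

For every integer $C\ge1$, I construct three games. In each, for every $m\ge 20000C$, there are priors from which deliberators who recall between $m$ and $Cm$ rounds *never* play a Nash equilibrium, however their recalls are chosen. The games are:

1. A weakly acyclic 2×3 game (§1).
2. A three-player game with identical payoffs and $4800C^2$ strategies per player (§2).
3. A game with no cycle of unilateral improvements, in which $3200C^2$ players have two strategies each and one more player has at most $8\log_3C+30$ strategies (§3).

All three failures survive small changes in the payoffs and a small tolerance for suboptimal replies. In the first two games, Young's process converges whenever memory is at least five times the sample size.

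The third game gives the main result: the recall ratio must be *exponential* in the number of strategies. In §4 I prove a converse for games with no improvement cycles and no payoff ties. If each player has at most $k$ strategies, the ratio $2^{k+1}$ suffices, whatever the payoffs and the number of players. The converse assumes a small positive tolerance and sufficiently long recall. Under these assumptions the ratio required is therefore $2^{\Theta(k)}$.

Earlier convergence theorems for such games use full memory and independent beliefs in the identical payoff case (Monderer and Shapley 1996a), or inertia (Marden, Arslan and Shamma 2009). The closest negative results I know concern fictitious play with full memory (Foster and Young 1998) or a fixed bounded recall (Sela and Herreiner 1999). Lin et al. (2026) show that regret matching can fail with identical payoffs, although randomly perturbing the payoffs restores convergence. A counterexample for random recall must withstand every sequence of memory lengths, since one lucky sequence can establish a convention. I know of no earlier lower bound of this kind.

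## §1. Deliberation With a Bounded Recall Ratio

Let $\Gamma$ be a finite game with profile set $S=S_1\times\cdots\times S_n$ and payoffs $u_i$. An *improvement* is a change of strategy by one player that strictly raises her payoff.

- $\Gamma$ is *acyclic* if it has no cycle of improvements. This is the finite improvement property of Monderer and Shapley (1996b), and games with identical payoffs have it.
- $\Gamma$ is *weakly acyclic* if from every profile some sequence of unilateral best replies leads to a strict Nash equilibrium.
- $\Gamma$ has *no ties* if every unilateral change of strategy changes the mover's payoff.

A profile is a *convention* if any unilateral deviation from it makes every player worse off.

**Definition 1.1.** Fix integers $1\le m\le M$ and a *tolerance* $\tau\ge0$. Let $\boldsymbol x^t$ be the profile played at round $t\ge1$. The priors are given by *initial states* $\boldsymbol x^t\in S$, $t\le0$, of which only the last $M$ matter. Player $i$'s *score* for strategy $a$ on the interval $[s,t)$ is

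$$U_i(a;s,t)=\sum_{r=s}^{t-1}u_i(a,\boldsymbol x^r_{-i}).$$

A *window* for round $t$ is an interval $[s,t)$ with $m\le t-s\le M$. Strategy $a$ is *$\tau$-admissible* at round $t$ if, for some window,

$$U_i(a;s,t)\ge\max_b U_i(b;s,t)-\tau(t-s).$$

A sequence of play is $\tau$-admissible if every strategy played at a round $t\ge1$ is $\tau$-admissible. □

With $\tau=0$, these are the possible paths of RRC deliberation when the initial states have unit weight and are forgotten in the same way as actual rounds. As in Vanderschraaf's model, beliefs are joint frequencies of the opponents' strategies. I suppress his public signal. When recall is counted within each cell of the common partition, as in his Lemma 3.1, the results below apply to each cell separately.

**Definition 1.2.** $\Gamma$ *defeats the ratio* $C$ if the following holds for every $m\ge20000C$ and $M=Cm$. There are initial states such that, at every round of every $\frac12$-admissible sequence, some player could gain at least 1 by deviating. □

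This property is robust. Change each payoff by at most $\frac18$, and let $0\le\tau\le\frac14$. A $\tau$-admissible sequence of the new game is $\frac12$-admissible in the old game, so it contains no Nash equilibrium of either.

Until §4, "admissible" means $\frac12$-admissible, $M=Cm$, $m\ge20000C$, and

$$K=200C,\qquad E=800C^2,\qquad H=\Big\lceil\frac m{100}\Big\rceil,\qquad h=\Big\lceil\frac m{100K}\Big\rceil,\qquad \mu=\frac m{4K}=\frac ME .$$

These constants satisfy

$$KH\ge2M,\qquad K^2h\ge2M,\qquad 3H\le \frac m{30},\qquad h\le\mu\le H,\qquad \frac m{3K}\ge\mu+h .$$

The *advantage* of $b$ over $a$ in round $r$ is $u_i(b,\boldsymbol x^r_{-i})-u_i(a,\boldsymbol x^r_{-i})$.

**Lemma 1.1.** Suppose the advantage of $b$ over $a$ is at least $-1$ in each of the last $M$ rounds.

(i) If it is at least $K$ in $H$ of the last $m$ rounds, or at least $K^2$ in $h$ of them, then $a$ is inadmissible.

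(ii) If it is always $-1$ or $K$, and $b$ is admissible, then it equals $K$ in at least $\mu+h$ of the last $M$ rounds.

PROOF. In (i), the total advantage on any window of length $w$ is at least $2M-w>w/2$. In (ii), take a window of length $w$ that makes $b$ admissible, and let it contain $\nu$ rounds with advantage $K$. Then $K\nu-(w-\nu)\ge-w/2$, so $\nu\ge m/(2K+2)\ge m/(3K)$. □

The constructions of §2 and §3 divide time into consecutively numbered intervals, called *eras*. Every era except the current one is *finished*.

**Lemma 1.2.** Suppose the rounds before $t$ are divided into eras of at most $3H$ rounds, and each finished era has at least $\mu$ rounds. Let round $t-1$ belong to era $i$. Then every window for round $t$ begins in an era $s$ with $i-E\le s\le i-29$.

PROOF. The window has at least $m$ rounds, so it meets at least 30 eras. It properly contains the union of eras $s+1,\dots,i-1$, so $(i-s-1)\mu<M=E\mu$. □

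For comparison, in Young's *adaptive play* each player best replies to a random sample of $\sigma$ of the last $M$ rounds. His Theorem 1 states that if at most $L$ best replies lead from any profile to a strict equilibrium, and $M\ge(L+2)\sigma$, then play converges almost surely to a strict equilibrium.

**Figure 1. A Weakly Acyclic Game**

| | $B1$ | $B2$ | $B3$ |
|---|---|---|---|
| $A1$ | $(1,0)$ | $(0,K)$ | $(K+1,K+1)$ |
| $A2$ | $(0,2)$ | $(K,1)$ | $(0,0)$ |

In Figure 1, at most three best replies lead from any profile to the convention $(A1,B3)$. So Young's theorem applies with $M\ge5\sigma$.

**Proposition 1.3.** The game of Figure 1 defeats the ratio $C$.

PROOF. Let every initial state be $(A2,B1)$, and suppose $B3$ has not been played before round $t$. Consider a block of $m$ consecutive earlier rounds. After the $H$th play of $A1$ in the block, Lemma 1.1(i) excludes $B1$ for the rest of the block, so $B2$ is played. After $H$ further rounds it excludes $A1$. Hence the block contains at most $2H$ plays of $A1$.

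A window of length $w$ is covered by at most $2w/m$ such blocks, so the frequency of $A1$ in it is at most $4H/m<\frac14$. Thus $B2$ outscores $B3$ by more than $w/2$. By induction $B3$ is never played. At each of the four remaining profiles, some player can gain at least 1. □

So no ratio that depends only on the size of the game works for all weakly acyclic games. This example relies on a cycle of improvements. The games that follow have none.

## §2. A Game With Identical Payoffs

Three players choose points on a circle, and all receive a large prize if the points coincide. Otherwise players 1 and 2 play a variant of the minimum effort game (Van Huyck, Battalio and Beil 1990), with effort measured from player 3's point. The first two players will keep moving forward. Player 3 will keep choosing a point at which the prize could have been won some time ago. Each of her advances gives the others room to move on.

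Let $k=6E$, and let the players choose $x,y,z\in\mathbb Z_k$. Let $a$ and $b$ be the representatives of $x-z$ and $y-z$ in $(-k/2,k/2]$. Put

$$v(a,b)=2K^2\min(a,b)-a-b-(K+1)\,1_{\{a=b\}},\qquad V=2K^2k,$$

so that $|v|\le V$. The common payoff is

$$u=v(a,b)+4EV\,1_{\{a=b=0\}}-4E^2V\,1_{\{\max(a,b)\le-3\}}. \tag{2.1}$$

I call the last two terms the *prize* and the *fine*.

**Lemma 2.1.** The pure Nash equilibria of (2.1) are the profiles $(j,j,j)$. All are conventions, and at most three best replies lead to one of them from any profile.

PROOF. These profiles are exactly the maximizers of $u$, and any unilateral deviation loses the prize. If $x=y$, player 3's unique best reply is $z=x$. If $x\ne y$, lowering $z$ by one raises $u$ unless $\max(a,b)=k/2$. So after her best reply one of $a,b$ equals $k/2$, say $a$. Player 2's unique best reply is then $y=x$, and we are in the first case. □

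**Proposition 2.2.** The game (2.1) defeats the ratio $C$.

PROOF. Let the initial states form eras $-100C,\dots,0$ of $H$ rounds each, with profile $(l,l,l-2)$ in era $l$. I show by induction that any admissible sequence can be divided into eras, and its strategies represented by integers, so that:

(a) In era $l$, we have $x,y\in\{l-1,l\}$ and $l-E-2\le z\le l-2$.

(b) No era has more than $2H$ rounds, and each finished era $l$ has at least $\mu$ rounds with $x=y=l$.

This suffices. At a profile satisfying (a), whichever of players 1 and 2 has the weakly smaller number gains at least $K$ by adding one to it.

Assume (a) and (b) before round $t$, and let round $t-1$ lie in era $i$. By Lemma 1.2, each of the last $M$ rounds has

$$i-2E-2\le z\le i-2,\qquad 1\le a,b\le E+2,\qquad x,y\le i .$$

*Players 1 and 2.* By symmetry it is enough to consider player 1. Since $b\ge1$ in all these rounds, neither the prize nor the fine enters her scores. Represent her strategies by the integers in $(i-k/2,i+k/2]$.

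In each of these rounds, a strategy $j\ge i+2$ earns at least 1 less than $i+1$ does. If $j-z\le k/2$, this holds because $v$ falls by 1 with each step of $a$ beyond $b+1$. Otherwise $j-z$ has a negative representative and $j$ earns a negative payoff, while $i+1$ earns at least $2K^2-3E-5\ge1$. So she plays at most $i+1$.

For strategies up to $i+1$ no reduction modulo $k$ occurs. The advantage of $j$ over $j-1$ is $-1$ when $y\le j-2$, is $K$ when $y=j-1$, and is at least $K^2$ when $y\ge j$. Applying Lemma 1.1(i) to each step up to $j$ gives the following rule for $j\le i+1$:

> (2.2) She plays at least $j$ if $y\ge j-1$ in $H$ of the last $m$ rounds, or $y\ge j$ in $h$ of them.

Eras $i-1$ and $i$ lie within the last $m$ rounds. So by (b) and (2.2), both players choose at least $i-1$. If neither chooses $i+1$, assign round $t$ to era $i$.

Suppose one of them, say player 1, chooses $i+1$. Then let round $t$ open era $i+1$. By Lemma 1.1(ii), $y=i$ in at least $\mu+h$ earlier rounds, all in era $i$. In all but the first $h$ of these, $x=i$ as well, by (2.2) at those rounds or by the choice of initial states. So era $i$ has at least $\mu$ rounds with $x=y=i$. By (2.2), both players choose at least $i$ at round $t$.

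To bound the length of era $i$, note that both choose at least $i-1$ throughout it. By (2.2), both choose at least $i$ after its first $H$ rounds, and both must choose $i+1$ once it has lasted $2H$ rounds.

*Player 3.* Let $e\in\{i,i+1\}$ be the era of round $t$, and let her window begin in era $s$. Then $29\le e-s\le E+1$. All recalled values of $x$ and $y$ lie in $[s-1,e]$, and at least $\mu$ recalled rounds have $x=y=s+1$.

- The strategy $s+1$ is never fined, so it scores at least $4EV\mu-VM=3VM$.
- A strategy with no representative in $[s-1,e]$ never wins the prize, so it scores at most $VM$.
- A strategy in $[s+4,e]$ is fined at least $\mu$ times, so it scores at most $VM+4EVM-4E^2V\mu=VM$.

Hence she chooses $z\in[s-1,s+3]\subseteq[e-E-2,e-2]$, which completes the induction. □

Thus three players with identical payoffs and $k$ strategies each can need a recall ratio of order at least $\sqrt k$, in games where Young's ratio is at most 5.

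## §3. An Exponential Lower Bound

Player 3 above needs a separate strategy for every era she might recall. I now replace her by a *bettor* whose strategies are reused on different time scales, like the digits of a counter. She will be forced to bet, but never on a bet that is currently winning. Players 1 and 2 are replaced by a ring of players with two strategies each, arranged like the twisted ring counter of digital electronics.

**The clock.** Let $N=4E$. Each of $N$ *clock players* chooses a bit. Extend $x_1,\dots,x_N$ to all integer indices by $x_{j+N}=1-x_j$. A *front* is an index $j\in\mathbb Z_{2N}$ with $x_j=1$ and $x_{j+1}=0$. The clock *reads* $p$ if $p$ is its only front, that is, if $x_j=1$ for $p-N<j\le p$. If it has several fronts, it has no reading.

**The bettor.** Put

$$D=\lceil\log_3E\rceil,\qquad \ell_d=3^{d-1}+5,\qquad g_d=(4E)^{D+1-d},\qquad A=[N/2,\,3N/2].$$

The bettor may *abstain*, which pays 0, or choose a *bet* $(d,c)$, with *level* $d\in\{1,\dots,D\}$ and $c\in\{0,1,2,3\}$. She has $4D+1\le8\log_3C+30$ strategies.

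If the clock has no reading, every bet pays $-1$. If the reading is outside $A$, every bet pays $-g_0$. If the reading is $p\in A$, let $q$ be the residue of $p-c\ell_d$ in $\{0,\dots,4\ell_d-1\}$. Then $(d,c)$ pays

$$\begin{cases}-g_0&\text{if }q=0,\\ g_d&\text{if }4\le q\le\ell_d+3,\\ -1&\text{otherwise.}\end{cases}$$

A bet *wins* when it pays $g_d$, and is *fined* when it pays $-g_0$. At each reading in $A$, exactly one bet of each level wins.

**The clock players' payoffs.** The *barrier* is the index $N$ if the bettor abstains and the index $0$ if she bets. For a front $j$, let $\delta(j)\in\{1,\dots,2N\}$ be congruent modulo $2N$ to the barrier minus $j$. Order profiles lexicographically by

$$\Phi=\Big(1_{\{\text{the bettor wins}\}},\ \ 1_{\{\text{the bettor abstains}\}},\ \ -\sum_{\text{fronts }j}\delta(j)\Big).$$

A clock player's *preferred bit*, given the others' strategies, is the one that makes $\Phi$ larger. To see that it is well defined, consider the last coordinate.

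- If $x_{j-1}=x_{j+1}$, copying $x_{j-1}$ removes two fronts and so raises this coordinate.
- Otherwise, replacing $j$ by $j+N$ if necessary, $x_{j-1}=1$ and $x_{j+1}=0$. Copying $x_{j-1}$ then moves a front from $j-1$ to $j$. This raises the coordinate unless $j$ is the barrier, in which case it lowers it.

Clock player $j$ receives 0 for the bit she does not prefer. For her preferred bit she receives

$$\begin{cases}K&\text{if }x_{j-1}\ne x_{j+1},\\ K^2&\text{if }x_{j-1}=x_{j+1}\ne x_{j+N/2},\\ 1&\text{if }x_{j-1}=x_{j+1}=x_{j+N/2}.\end{cases}$$

These conditions are unchanged when $j$ is replaced by $j+N$. Call the resulting game $\Gamma_C$.

**Lemma 3.1.** Every game whose payoffs are within $\frac18$ of those of $\Gamma_C$ is acyclic.

PROOF. An improvement by a clock player raises $\Phi$. The bettor ranks winning bets above abstention, and abstention above the other bets. So her improvements either raise $\Phi$, or leave $\Phi$ unchanged and raise her payoff. Every improvement therefore raises the pair ($\Phi$, bettor's payoff) in the lexicographic order. □

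**Proposition 3.2.** The game $\Gamma_C$ defeats the ratio $C$.

PROOF. Let the initial states form eras $-100C,\dots,0$ of $H$ rounds each. In era $l$ the clock reads $l$ and the bettor abstains. Call a round *regular* if every clock player's preferred bit is her predecessor's bit. I show by induction that any admissible sequence can be divided into eras so that:

(a) In era $l$, we have $x_j=1$ for $l-N<j\le l-2$. Equivalently, $x_j=0$ for $l<j\le l+N-2$.

(b) No era has more than $3H$ rounds, and each finished era $l$ has at least $\mu$ rounds with reading $l$.

(c) Every round is regular.

This suffices. Since $x_{j+N}=1-x_j$, some clock player always differs from her predecessor, and in a regular round she gains at least 1 by switching.

Under (a), only $x_{l-1}$ and $x_l$ are undetermined in era $l$. So, modulo $2N$, any reading lies in $[l-2,l]$, and any reading obtained by changing one bit lies in $[l-3,l+1]$. Also, the pattern $x_{j-1}=1$, $x_{j+1}=0$ occurs only for $j\in[l-2,l+1]$. A round of era $l$ satisfying (a) is therefore regular under the following condition:

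> (3.1) The bettor's strategy wins at no reading in $[l-3,l+1]$, and the barrier is not in $[l-2,l+1]$.

The initial states satisfy (a), (b) and (3.1). Assume (a)–(c) before round $t$, and let round $t-1$ lie in era $i$. By Lemma 1.2, the last $M$ rounds lie in eras $i-E,\dots,i$.

*The clock players.* Index them by $j\in[i-N+2,\,i+1]$. If $j<i-E$, then $x_{j-1}=1$ in each of the last $M$ rounds. By regularity the advantage of 1 over 0 is always at least 1, so $x_j=1$ at round $t$.

Let $i-E\le j\le i+1$. By (a), in each of the last $M$ rounds $x_{j+N/2}=0$, and $x_{j+1}=1$ implies $x_{j-1}=1$. So the advantage of 1 over 0 is $-1$, $K$ or $K^2$, according as $(x_{j-1},x_{j+1})$ is $(0,0)$, $(1,0)$ or $(1,1)$. Lemma 1.1(i) gives the rule:

> (3.2) Player $j$ chooses 1 if $x_{j-1}=1$ in $H$ of the last $m$ rounds, or $x_{j+1}=1$ in $h$ of them.

Suppose also that $j\le i-2$. If the last $m$ rounds all belong to eras numbered at least $j+1$, then $x_{j-1}=1$ in all of them. Otherwise they contain the finished era $j+1$, which has at least $\mu\ge h$ rounds with $x_{j+1}=1$. In both cases $x_j=1$ at round $t$.

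If $x_{i+1}=0$ at round $t$, assign this round to era $i$. Then (a) holds.

If $x_{i+1}=1$, let round $t$ open era $i+1$. Since $x_{i+2}=0$ in the last $M$ rounds, Lemma 1.1(ii) shows that $x_i=1$ in at least $\mu+h$ of them, all in era $i$. In all but the first $h$ of these, $x_{i-1}=1$ as well, by (3.2) at those rounds or by the choice of initial states. So era $i$ has at least $\mu$ rounds with reading $i$. Rule (3.2) also gives $x_{i-1}=1$ at round $t$, so (a) holds again.

To bound the length of era $i$, note that $x_{i-2}=1$ throughout it. By (3.2), $x_{i-1}=1$ after its first $H$ rounds, $x_i=1$ after its first $2H$ rounds, and $x_{i+1}=1$ once it has lasted $3H$ rounds. This proves (b).

*The bettor.* Let $e$ be the era of round $t$. It remains to check (3.1) with $l=e$. Let her window begin in era $s$, so that $29\le e-s\le E+1$. The window contains all of eras $s+1,\dots,e-1$, and its readings lie in $[s-2,e]$.

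A bet that is fined in at least $\mu$ recalled rounds scores at most $g_1M-g_0\mu=-3g_1M$. Abstention scores 0, so she does not choose such a bet.

Suppose first that one of $s+1,\dots,e-1$ lies outside $A$ modulo $2N$. Then every bet is fined at least $\mu$ times, so she abstains and the barrier is $N$. If $N$ were in $[e-2,e+1]$ modulo $2N$, then $[s-2,e]$ would lie in $[N-E-4,N+2]\subseteq A$, contrary to supposition. So (3.1) holds.

Otherwise, after shifting indices by a multiple of $2N$, we have $[s+1,e-1]\subseteq A$. Let $Z\ge0$ be the total of the fines in recalled rounds with readings outside $A$. It is the same for all bets. I claim:

> (3.3) If $e-s\le3\ell_d-3$, some bet of level $d$ scores at least $(4g_{d+1}-1)M-Z$.

Take the bet of level $d$ that wins at reading $s+1$. Its residue $q$ at $s+1$ lies in $[4,\ell_d+3]$, so its residues on $[s-2,e]$ lie in $[1,4\ell_d-1]$. It is therefore never fined at a recalled reading in $A$. It wins at least $\mu$ times, and $g_d\mu=4g_{d+1}M$. This proves (3.3).

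Now consider a bet of level $d$ that wins at some reading in $[e-3,e+1]$. Its residue is 0 at some $p_0\in[e-\ell_d-6,\,e-3]$. There are two cases.

- If $p_0>s$, the window contains era $p_0$, so the bet is fined at least $\mu$ times.
- If $p_0\le s$, then $29\le e-s\le\ell_d+6$. Since $\ell_1=6$, this forces $d\ge2$. Also $\ell_d+6\le3\ell_{d-1}-3$, so by (3.3) some bet of level $d-1$ scores at least $(4g_d-1)M-Z$. The bet under consideration scores at most $g_dM-Z$, which is smaller by at least $2M$.

In neither case does she choose it. This is the first half of (3.1).

For the second half, $[e-2,e+1]$ contains no multiple of $2N$, since $e-1\in A$. If it contains $N$, then $[s-2,e]\subseteq A$, so $Z=0$. Since $e-s\le E+1\le3\ell_D-3$, claim (3.3) supplies a bet scoring at least $3M$. She therefore bets, and the barrier is 0. So (3.1) holds and the induction is complete. □

Almost every game near $\Gamma_C$ has no ties and, being acyclic, has a strict equilibrium $\boldsymbol x^*$. Add a large multiple of $1_{\{\boldsymbol x_{-i}=\boldsymbol x^*_{-i}\}}$ to each $u_i$. This changes neither improvements nor admissibility. So the failure occurs even when there is a convention that every player ranks above all other outcomes.

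## §4. A Converse

Call deliberation *fully random* if there is $p>0$ such that, whatever the past, every $\tau$-admissible profile is played with probability at least $p$. This holds, for instance, when the players draw their recalls independently from fixed distributions with support $\{m,\dots,M\}$ and choose uniformly among replies within $\tau$ of the best.

Let $\Gamma$ be acyclic with no ties, and let each player have at most $k$ strategies. Let $\gamma>0$ and $\Delta$ be the least and greatest absolute changes in a player's payoff caused by a change in her own strategy. Assume

$$0<\tau<\gamma,\qquad m\ge\frac{3|S|\Delta}{\tau},\qquad M\ge2^{k+1}m. \tag{4.1}$$

I construct a sequence of recalls under which every change of strategy is an improvement. The difficulty is that each player must eventually give up the old rounds that support her strategy. The next lemma lets her find newer support in time. It is the standard bound on the chromatic number of shift graphs (Erdős and Hajnal 1968).

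**Lemma 4.1.** If the pairs from $2^k+1$ ordered points are colored with $k$ colors, there are $s_1<s_2<s_3$ such that $(s_1,s_2)$ and $(s_2,s_3)$ have the same color.

PROOF. Assign to each point the set of colors of the pairs ending there. Two points $s_2<s_3$ receive the same set. The color of $(s_2,s_3)$ belongs to that set, so it also colors a pair ending at $s_2$. □

**Lemma 4.2.** Under (4.1), any initial states have an infinite $\tau$-admissible continuation in which every change of profile after round 1 is an improvement.

PROOF. A *leader* on $[s,t)$ is a strategy with maximal score there. Each player keeps an *anchor* $\alpha$ and a *date* $e$. At round 1 she plays a leader on $[1-m,1)$ and sets $\alpha=1-m$ and $e=1$. At a round $t\ge2$, call $s$ *fresh* for her if $e\le s\le t-m$, and proceed as follows.

1. Suppose some player has a leader on $[s,t)$, with $s$ either her anchor or fresh for her, that is an improvement for her at $\boldsymbol x^{t-1}$. Then one such player plays it, and the others repeat their strategies. If there is no such player, everyone repeats, and the round is *quiet*.
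2. Each player whose strategy at $t$ is a leader on $[s,t)$ for some fresh $s$ then *renews*: she sets $\alpha=s$ and $e=t$.

Since $\Gamma$ is acyclic, fewer than $|S|$ of the rounds $t\ge2$ are not quiet. To prove admissibility, fix a player $i$ and put

$$R(s,t)=\max_bU_i(b;s,t)-\sum_{r=s}^{t-1}u_i(\boldsymbol x^r).$$

If $b$ is a leader on $[s,t)$, then

$$R(s,t)-R(s,t-1)\le u_i(b,\boldsymbol x_{-i}^{t-1})-u_i(\boldsymbol x^{t-1}). \tag{4.2}$$

*Her strategy stays nearly optimal from her anchor.* Let

$$F(t)=\max_bU_i(b;\alpha,t)-U_i(x_i^t;\alpha,t),$$

where $\alpha$ is her anchor at the end of round $t$. Then $F(t)=0$ at round 1 and whenever she renews or changes strategy. At other rounds, $F(t)-F(t-1)=R(\alpha,t)-R(\alpha,t-1)$. By (4.2), this is at most 0 in a quiet round and at most $\Delta$ otherwise. Hence

$$0\le F(t)\le|S|\Delta\le\tau m. \tag{4.3}$$

*She renews within $2^km$ rounds of each date $e$.* Suppose not. Color each pair $s<t$ from $e,e+m,\dots,e+2^km$ by a leader on $[s,t)$. Lemma 4.1 gives $s_1<s_2<s_3$ with a common leader on $[s_1,s_2)$ and $[s_2,s_3)$. It also leads on their union, so

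$$R(s_2,s_3)=R(s_1,s_3)-R(s_1,s_2).$$

At each round $t\in(s_2,s_3]$, the point $s_1$ is fresh. If $t$ is quiet, a leader on $[s_1,t)$ is not an improvement. Nor is it her current strategy, since she does not renew. As there are no ties, the right side of (4.2) with $s=s_1$ is then at most $-\gamma$. Summing over these rounds and using (4.1),

$$R(s_2,s_3)\le-\gamma(m-|S|)+|S|\Delta<-|S|\Delta. \tag{4.4}$$

On the other hand, her anchor $\alpha$ is fixed during this period, and she changes strategy only to a leader on $[\alpha,t)$. The increment of $R(\alpha,t)-F(t)$ at round $t$ is therefore

$$U_i(x_i^t;\alpha,t)-U_i(x_i^{t-1};\alpha,t)\ge0 .$$

With (4.3) and the subadditivity of the maximum, this gives

$$R(\alpha,s_2)-|S|\Delta\le R(\alpha,s_3)\le R(\alpha,s_2)+R(s_2,s_3),$$

which contradicts (4.4).

Each new anchor is no earlier than the preceding date, so $m\le t-\alpha\le2^{k+1}m$ at every round. Thus $[\alpha,t)$ is a window, and (4.3) shows that her strategy is $\tau$-admissible. □

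**Proposition 4.3.** Let $\Gamma$ be an acyclic game with no ties, any number of players, and at most $k$ strategies per player. Under (4.1), from any initial states, fully random deliberation almost surely settles on a strict Nash equilibrium. If the payoffs are identical, this equilibrium is a convention.

PROOF. The continuation of Lemma 4.2 changes profile fewer than $|S|$ times. So within $T=|S|(M+1)$ rounds it plays some profile $M+1$ times in a row. At the last of these rounds, every window contains only that profile. Since $\tau<\gamma$, the profile is a strict equilibrium, and it is the only $\tau$-admissible profile from then on.

Whatever the past, such a continuation has probability at least $p^T$. As in Young's and Vanderschraaf's arguments, the probability of not settling within $rT$ rounds is at most $(1-p^T)^r$, which tends to 0. With identical payoffs, every strict equilibrium is a convention. □

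Let $\rho(k)$ be the least positive integer $C$ with the following property. In every acyclic game with no ties and at most $k$ strategies per player, for every sufficiently small $\tau>0$ and then every sufficiently large $m$, fully random deliberation with $M=Cm$ almost surely settles on a strict equilibrium from all initial states.

**Corollary 4.4.** For every $k\ge2$,

$$3^{(k-30)/8}<\rho(k)\le2^{k+1}.$$

PROOF. The upper bound is Proposition 4.3. If $1\le C\le3^{(k-30)/8}$, then $\Gamma_C$ has at most $k$ strategies per player. Perturb it by at most $\frac18$ to remove ties. The resulting game is acyclic by Lemma 3.1. By Proposition 3.2 and the remark after Definition 1.2, the ratio $C$ fails in it. □

Proposition 4.3 carries the conclusion of Vanderschraaf's Proposition 3.3 to acyclic games of any size without ties, at the price of a positive tolerance and long recall. With two strategies per player, the ratio 8 is enough however many players there are. Propositions 1.3 and 3.2 mark the limits of this extension. Acyclicity cannot be relaxed to weak acyclicity, and the ratio cannot be made subexponential in $k$.

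The lower bounds hold for exact best replies, but I have not proved the upper bound for $\tau=0$. Its proof uses the tolerance to let one player wait while another moves. I have also not determined the base of the exponential, or the growth rate for identical payoffs, which these results place between order $\sqrt k$ and order $2^k$.

## References

Erdős, Paul and Hajnal, András. 1968. "On Chromatic Number of Infinite Graphs", in *Theory of Graphs (Proc. Colloq., Tihany, 1966)*. New York: Academic Press: 83-98.

Foster, Dean P. and Young, H. Peyton. 1998. "On the Nonconvergence of Fictitious Play in Coordination Games." *Games and Economic Behavior* 25: 79-96.

Hume, David. 1739-40. *A Treatise of Human Nature.*

Lin, Tingyi, Qian, Qingyun, Shi, Yichen and Li, Jiazhuo. 2026. "Does Regret Matching Converge in Potential Games?" arXiv:2612.30801.

Marden, Jason R., Arslan, Gürdal and Shamma, Jeff S. 2009. "Joint Strategy Fictitious Play with Inertia for Potential Games." *IEEE Transactions on Automatic Control* 54: 208-220.

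Monderer, Dov and Shapley, Lloyd. 1996a. "Fictitious Play Property for Games with Identical Interests." *Journal of Economic Theory* 68: 258-265.

Monderer, Dov and Shapley, Lloyd. 1996b. "Potential Games." *Games and Economic Behavior* 14: 124-143.

Sela, Aner and Herreiner, Dorothea. 1999. "Fictitious Play in Coordination Games." *International Journal of Game Theory* 28: 189-197.

Van Huyck, John B., Battalio, Raymond C. and Beil, Richard O. 1990. "Tacit Coordination Games, Strategic Uncertainty, and Coordination Failure." *American Economic Review* 80: 234-248.

Vanderschraaf, Peter. 1994. "Inductive Learning, Knowledge Asymmetries and Convention", in *Proceedings of the Fifth Conference on Theoretical Aspects of Reasoning about Knowledge*. San Francisco: Morgan Kaufmann.

Young, H. Peyton. 1993. "The Evolution of Conventions." *Econometrica* 61: 57-84.
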